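# The Cost of Coarsening Common Variables in Regressions with Combined Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome and its regressors come from two unmatched datasets, the sharp bounds on the regression coefficients condition on the variables common to both. D'Haultfœuille, Gaillac and Maurel make these bounds tractable by grouping the common variables into $K$ cells. We determine the worst-case loss of the best possible grouping, for common variables of any dimension. For one coefficient, under moments of order above two, it is of exact order $(\ln K)^{-2}$. We then study the whole identified set, in regressions with bounded variables, an intercept and $p$ well-conditioned outside regressors. If the conditional quantile function of the outcome is Lipschitz, the worst-case loss is of exact order $(\ln K)^{-1-1/p}$. If instead the grouping must serve every dichotomization of an otherwise unrestricted outcome, and $p\ge3$, the exponent is $\frac12+\frac1{2p}+\frac2{p+1}$, up to powers of $\ln\ln K$.

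## 1 Introduction

Researchers often observe an outcome $Y$ in one dataset and regressors $X_o$ in another, with no way of linking the records. Much of what they can learn about the regression of $Y$ on $X_o$ then comes from the variables $W$ that appear in both. D'Haultfœuille, Gaillac and Maurel (2024, DGM hereafter) derive the sharp bounds on the coefficients. These involve quantiles conditional on $W$, which are hard to estimate when $W$ is rich. DGM therefore condition on a summary $g(W)$ taking $K$ values, and obtain outer bounds that are easy to estimate.

DGM build $g$ by $K$-means on two indices. One may hope that a better $g$ would make the outer bounds nearly sharp with few cells. We ask how far such improvements can go. To this end, we let $g$ be any function with $K$ values, chosen with full knowledge of the observed distributions.

We first consider one coefficient. Under moments of order $\rho>2$, some $g$ has a loss of order at most $(\ln K)^{-2}$, with no smoothness assumption and for any dimension of $W$. This rate cannot be improved, even when $X_o$ and $Y$ are uniform. In the worst case, accuracy $\varepsilon$ therefore requires a number of cells exponential in $\varepsilon^{-1/2}$.

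We next consider the identified set of all coefficients, which matters for joint hypotheses. Here the variables are bounded, and the regression includes an intercept and $p$ well-conditioned outside regressors. A curse of dimensionality now appears, driven by $p$ and not by $W$. If the conditional quantile function of $Y$ is Lipschitz, the worst-case loss is of exact order $(\ln K)^{-1-1/p}$.

Finally, we drop the Lipschitz condition and ask that one grouping serve all the outcomes $1\{Y>y\}$, as in distribution regression. For $p\ge3$, the worst-case loss is $(\ln K)^{-\alpha_p}$ up to powers of $\ln\ln K$, where
$$\alpha_p:=\frac12+\frac1{2p}+\frac2{p+1}.$$
This is our main technical result. The last term has an arithmetic origin: in the extremal example, the regressors are fractions with a small common denominator. The same example shows that, for $p\ge4$, one binary outcome can be harder than any outcome satisfying the Lipschitz condition.

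**Related literature.** The closest result is in the proof of DGM's Theorem 5. When conditional distributions are Lipschitz in a two-dimensional index, $K$-means loses $O(K^{-1/2})$ relative to conditioning on that index. We show that no grouping improves this order. Lin, Gao, Blanchet and Glynn (2026) analyze cubic cells, also under a Lipschitz condition. Ji, Lei and Spector (2023) stress that binning can lose information, and avoid it by duality. Deja (2026) studies learned strata for probabilities of causation, and Liu (2026) studies treatment effects with discretized covariates. We know of no earlier rate for the best grouping in our problem when $W$ is unrestricted. Kartowsky and Tal (2019) solve an analogous problem for mutual information with a finite input alphabet, where the loss is polynomial in $K$.

Our problem also relates to zonoid approximation (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996). Building on that work, Li, Lin and Woodruff (2023) show that storing the function $(t,a)\mapsto E(t'X_o-a)^+$ to accuracy $\varepsilon$ takes about $\varepsilon^{-2p/(p+3)}$ bits. This corresponds to the exponent $\frac12+\frac3{2p}$, which is smaller than $\alpha_p$ for $p\ge2$. We can do better because a cell may pool very different distributions, provided they share a nearly optimal dual solution.

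We borrow several ideas. The square-root fluctuation behind our lower bounds is familiar from halfspace discrepancy (Alexander, 1990), and Falconer (1985) used lattices to build extremal examples for distance sets. Our last upper bound combines a lemma of Alon, Hanneke, Holzman and Moran (2021) with the high–low method of incidence geometry (Guth, Solomon and Wang, 2019; Cohen, Pohoata and Zakharov, 2025).

**Outline.** Section 2 presents the set-up. Section 3 treats one coefficient and Section 4 the identified set. Section 5 concludes. All proofs are in the appendix.

## 2 Set-up

We use DGM's notation, except that $p$ is the dimension of $X_o$. The regressors are $X=(X_o',X_c')'$ and the common variables are $W=(W_a',X_c')'$. The distributions of $(Y,W)$ and $(X_o,W)$ are identified. The best linear predictor is $EL(Y|X)=X'b^0$, and we seek to bound $d'b^0$ for some $d\neq0$.

**Assumption 1.** *$Y$, $X_o$ and $W$ are square integrable, and $E(XX')$ and $E(WW')$ are invertible.*

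Let $\eta_d$ be the Frisch–Waugh–Lovell residual, which satisfies $\eta_d/E(\eta_d^2)=d'E(XX')^{-1}X$. For two cdfs, let $L(F,G):=\int_0^1F^{-1}(u)G^{-1}(u)\,du$. DGM show that the identified set $\mathcal B$ of $b^0$ is convex and compact, with support function
$$\overline b_d=E[L(F_{\eta_d|W},F_{Y|W})]/E(\eta_d^2).$$

Let $\mathcal G_K$ be the set of measurable functions of $W$ with at most $K$ values. We write $g$ for $g(W)$ when conditioning. For square integrable $A$ and $B$, define
$$\Gamma_g(A,B):=E[L(F_{A|g},F_{B|g})]-E[L(F_{A|W},F_{B|W})].$$
DGM propose two outer bounds, in their Theorem 2 and their Appendix C.1. With $\nu_d:=\eta_d-EL(\eta_d|W)$ and $\nu_Y:=Y-EL(Y|W)$, these are
$$\overline b_d^{\,g}=\overline b_d+\frac{\Gamma_g(\nu_d,\nu_Y)}{E(\eta_d^2)},\qquad \widetilde b_d^{\,g}=\overline b_d+\frac{\Gamma_g(\eta_d,Y)}{E(\eta_d^2)}.$$
In all our examples, the linear projections on $W$ are constant. The two bounds then coincide, so our lower bounds apply to both.

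The following lemma describes the loss. We write $\|\cdot\|_r$ for the $L^r$ norm.

**Lemma 1.** *Let $D(a,b):=F_{A|W}(a)-F_{B|W}(b)$. Then*
$$\Gamma_g(A,B)=\frac12\iint\big(E|D|-E|E(D|g)|\big)\,da\,db=\iint E\min\{E(D^+|g),E(D^-|g)\}\,da\,db.\tag{1}$$
*In particular, refining $g$ does not increase $\Gamma_g$. Moreover, if $1/r+1/r'=1$,*
$$|\Gamma_g(A,B)-\Gamma_g(\widetilde A,B)|\le2\|A-\widetilde A\|_r\|B\|_{r'}.\tag{2}$$

Thus, pooling values of $W$ is costly only where they disagree on the sign of $D$. Below, $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $p$ and on the parameters $\rho$ and $\kappa$ introduced later.

## 3 One coefficient

### 3.1 Main result

**Theorem 1.** *Let $K\ge2$ and $\rho>2$.*

*(i) Suppose that Assumption 1 holds and that $\nu_d,\nu_Y\in L^\rho$. Then some $g\in\mathcal G_K$ satisfies*
$$\overline b_d^{\,g}-\overline b_d\le\frac{C}{(\ln K)^2}\,\frac{\|\nu_d\|_\rho\|\nu_Y\|_\rho}{E(\eta_d^2)}.$$
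*The same holds for $\widetilde b_d^{\,g}$, with $(\eta_d,Y)$ in place of $(\nu_d,\nu_Y)$.*

*(ii) There is a distribution with $X_c=1$, $X_o$ and $Y$ uniform on $[0,1]$, and $W_a$ made of at most $C\ln K$ independent binary variables, such that, for $d=(1,0)'$ and all $g\in\mathcal G_K$,*
$$\overline b_d^{\,g}-\overline b_d\ge c(\ln K)^{-2}.$$

The example in (ii) depends on $K$. At a small cost, one distribution works for all $K$.

**Corollary 1.** *There is a distribution with $X_c=1$, $X_o$ and $Y$ uniform on $[0,1]$ and a bounded scalar $W_a$ such that, for $d=(1,0)'$, all $K\ge16$ and all $g\in\mathcal G_K$,*
$$\overline b_d^{\,g}-\overline b_d\ge c\,(\ln K\,\ln\ln K)^{-2}.$$

**Remarks on the result.** The corollary applies to every realization of a data-driven grouping $\widehat g$. With $n$ observations and at most $n$ cells, a confidence limit that covers $\overline b_d^{\,\widehat g}$ thus exceeds the sharp bound by at least $c(\ln n\,\ln\ln n)^{-2}$ under this distribution. This limitation concerns methods based on cells, and not, for instance, dual methods.

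### 3.2 Restricted models

Faster rates require further restrictions. The next result considers two that arise in DGM.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) If $\eta_d$ and $Y$ take $r$ and $s$ values, then $\widetilde b_d^{\,g}=\overline b_d$ for some $g$ with at most $\binom{r+s-2}{r-1}$ values. If $Y\in\{0,1\}$ and $|\eta_d|\le1$, then $\Gamma_g(\eta_d,Y)\le2/K$ for some $g\in\mathcal G_K$.*

*(ii) There is a linear location-scale model, with bounded errors and $W_a$ uniform on $[1,2]^2$, in which $\overline b_d^{\,g}-\overline b_d\ge cK^{-1/2}$ for $d=(1,0)'$, all $K$ and all $g\in\mathcal G_K$.*

Part (i) covers the regression of a binary outcome on exclusive group dummies, as in DGM's patent application. For the coefficient of a dummy, $\eta_d$ takes three values, so three well-chosen cells give the sharp upper bound.

The model in (ii) satisfies the distributional conditions of DGM's Theorem 5, so their order $K^{-1/2}$ is optimal. That theorem also requires $K^5\ln K=o(n)$, where $n$ is the smaller sample size. In this model, the loss from any such grouping therefore vanishes more slowly than $n^{-1/10}$.

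## 4 The identified set

We now ask that one grouping work in all directions $d$.

**Assumption 2.** *$X_c=1$, $X_o\in[-1,1]^p$, $|Y|\le1$, and the eigenvalues of $V(X_o)$ are at least $1/20$.*

Let $\mathcal P_p$ be the set of distributions satisfying Assumptions 1 and 2, with $W$ of any dimension. Let $\mathcal B^g\supseteq\mathcal B$ be the identified set when only $g(W)$ is common to the two datasets. Its support function is $\widetilde b_d^{\,g}$. We measure the loss by the Hausdorff distance $d_H$.

### 4.1 Outcomes with Lipschitz quantiles

Let $\mathcal P_p^\kappa$ be the subset of $\mathcal P_p$ on which $u\mapsto F_{Y|W}^{-1}(u)$ is almost surely $\kappa$-Lipschitz. This holds if $Y$ has a conditional density of at least $1/\kappa$ on an interval support. It imposes no smoothness in $W$.

**Theorem 2.** *For all $p\ge1$, $\kappa\ge1$ and $K\ge2$,*
$$c(\ln K)^{-1-1/p}\le\sup_{\mathcal P_p^\kappa}\ \inf_{g\in\mathcal G_K}d_H(\mathcal B^g,\mathcal B)\le C(\ln K)^{-1-1/p}.$$

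### 4.2 General outcomes

Let $\mathcal B_y$ and $\mathcal B_y^g$ be the sets above for the outcome $1\{Y>y\}$.

**Theorem 3.** *For all $p\ge3$ and $K\ge16$,*
$$\frac{c\,(\ln K)^{-\alpha_p}}{(\ln\ln K)^2}\le\sup_{\mathcal P_p}\ \inf_{g\in\mathcal G_K}\ \sup_y\,d_H(\mathcal B_y^g,\mathcal B_y)\le C(\ln K)^{-\alpha_p}(\ln\ln K)^C,\tag{3}$$
$$\frac{c\,(\ln K)^{-\alpha_{p-1}}}{(\ln\ln K)^2}\le\sup_{\mathcal P_p}\ \inf_{g\in\mathcal G_K}d_H(\mathcal B^g,\mathcal B)\le C(\ln K)^{-\alpha_p}(\ln\ln K)^C.\tag{4}$$
*The lower bound in (3) also holds for $p\in\{1,2\}$. The lower bound in (4) holds with a binary $Y$.*

**Remarks on the result.** The exponents match in (3), but not in (4). Still, $\alpha_{p-1}<1+1/p$ when $p\ge4$, so the Lipschitz condition in Theorem 2 cannot be dropped. Binary outcomes, which are easy for one coefficient by Proposition 1, can therefore be hard for the identified set.

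**Sketch of the proof.** Let $q$ be a large multiple of $\ln K$. We perturb the density of $X_o$ independently on $q$ small cubes, with signs determined by $W$. The probability of a halfspace then fluctuates by about $q^{-1/2-1/(2p)}$, and $K$ cells predict little of this fluctuation. With a uniform outcome, the loss is the square of this quantity, as in Theorem 2.

With a binary outcome, (1) shows that the loss is the fluctuation times the width of the slab over which it decides the sign of $D$. We widen this slab by rounding both points and hyperplanes to rational vectors with denominators up to about $q^{1/(p+1)}$. Each hyperplane then borders an empty slab of width about $q^{-2/(p+1)}$. The product of the two quantities is $q^{-\alpha_p}$.

For the upper bound, we must show that no configuration does better. We reduce the number of cells to the number of hyperplanes, surrounded by nearly empty slabs, on which all sign patterns of $D$ can occur. A Fourier estimate on point–hyperplane incidences then bounds this number.

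## 5 Conclusion

Under moments of order above two, the best grouping approaches the sharp bound on a coefficient at a rate that does not depend on the dimension of $W$. In the worst case, this rate is logarithmic in the number of cells. For the whole identified set, it deteriorates with the number of outside regressors. Polynomial guarantees must therefore come from restrictions on the distribution, and cannot come from a better clustering algorithm alone.

Our upper bounds are population results, and we do not study how to estimate the groupings that attain them. The exact exponent in (4), and that in (3) for $p=2$, remain open.

## A Proofs

### A.1 Lemma 1 and preliminaries

The two terms of $\Gamma_g(A,B)$ are the values of $E[AB]$ under two couplings with the same marginals. Their joint cdfs are $E\min\{F_{A|g}(a),F_{B|g}(b)\}$ and $E\min\{F_{A|W}(a),F_{B|W}(b)\}$. By Hoeffding's covariance identity, $\Gamma_g$ is the integral of the difference of these cdfs. Then (1) follows from $2\min(u,v)=u+v-|u-v|$, and the claim on refinements from Jensen's inequality.

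The quantile coupling minimizes the $L^r$ distance. So the conditional quantile functions of $A$ and $\widetilde A$, given $g$ or given $W$, are within $\|A-\widetilde A\|_r$ of each other in $L^r$. Hölder's inequality gives (2). ∎

We record two further facts. For a cdf $F$ with mean $m_F$, let $\Phi_F(u):=\int_{1-u}^1(F^{-1}-m_F)$, a concave function. Hoeffding's identity also gives
$$L(F,G)=m_Fm_G+\int\Phi_F(1-G(b))\,db.\tag{5}$$

Next, the Hausdorff distance between convex compact sets is the uniform distance between their support functions on the unit sphere. Under Assumption 2, the eigenvalues of $E(XX')$ lie in $[c,C]$. Since $\Gamma_g$ is positively homogeneous and unaffected by adding constants,
$$c\,d_H(\mathcal B^g,\mathcal B)\le\sup_{\|t\|_\infty=1}\Gamma_g(t'X_o,Y)\le C\,d_H(\mathcal B^g,\mathcal B).\tag{6}$$

We index hyperplanes by $z=(\tau,a)\in\mathbb R^{p-1}\times\mathbb R$, and write $t=(\tau',1)'$ and $\ell(x,z):=t'x-a$. When $\|x\|_\infty\le1$ and $\|\tau\|_\infty\le1$, $\ell$ is $p$-Lipschitz in each argument for the sup norm.

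By (2), the losses we study are bounded. It therefore suffices to prove the upper bounds for large $K$, that is, for small target accuracies $\varepsilon$.

### A.2 A family of examples

Fix a nonzero $C^\infty$ function $\chi\ge0$ with compact support in $(0,1)^p$. Scale it so that $\psi:=\partial^p\chi/\partial x_p^p$ satisfies $|\psi|\le1/2$. For an integer $J$, let $h=1/J$ and split $[0,1]^p$ into $q=J^p$ cubes with lower corners $x_i$. Let $\psi_i(x)=\psi((x-x_i)/h)$, and define $\chi_i$ similarly.

Let $W_a=(W_0,\dots,W_q)'$ consist of independent uniform signs, and let $\omega_i=W_0W_i$. Given $W$, let $Z$ have density $1+\sum_i\omega_i\psi_i$ on $[0,1]^p$. Let $Y$ be uniform on $[0,1]$ and independent of $W$. Then $Z$ is uniform. Its conditional law is invariant under $W_a\mapsto-W_a$, so functions of $Z$ are uncorrelated with $W_a$.

For $z\in\mathcal Z_0:=[0,1]^{p-1}\times[0,p]$, let
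$$H_i(z):=\int\psi_i(x)1\{\ell(x,z)\le0\}dx,\qquad S(z):=\sum_i\omega_iH_i(z).$$
Thus $S(z)=P(t'Z\le a|W)-P(t'Z\le a)$. We claim that, for some $c_0>0$ and all $g\in\mathcal G_K$,
$$\int_{\mathcal Z_0}ES^2dz=c_0h^{p+1},\qquad \sup_zES^2\le Ch^{p+1},\qquad \int_{\mathcal Z_0}E[E(S|g)^2]dz\le Ch^{p+1}\frac{\ln K}{q}.\tag{7}$$

First, $ES^2=\sum_iH_i^2$, and rescaling gives $\int H_i^2dz=c_0h^{2p+1}$. The constant is positive because, at $\tau=0$, $H_i$ is proportional to the $(p-1)$-th derivative of a marginal of $\chi_i$.

Second, $|H_i|\le h^p$, and $H_i(z)=0$ unless the hyperplane meets cube $i$. A hyperplane meets at most $Ch^{1-p}$ cubes.

For the third claim, take $\beta\in\mathbb R^q$ and let $f=\sum\beta_i\psi_i$ and $f_0=\sum\beta_i\chi_i$. Their Fourier transforms satisfy $|\hat f(\xi)|=|h\xi_p|^p|\hat f_0(\xi)|$. The transform of $\sum\beta_iH_i(\tau,\cdot)$ at $\lambda$ has modulus $|\hat f(\lambda t)/\lambda|$. Use Plancherel's identity, substitute $\xi=\lambda t$, and split according to whether $|h\xi_p|\le1$:
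$$\int_{\mathcal Z_0}\Big(\sum\beta_iH_i\Big)^2dz\le C\int\frac{|\hat f(\xi)|^2}{|\xi_p|^{p+1}}d\xi\le Ch^{p+1}(\|f_0\|_2^2+\|f\|_2^2)\le Ch^{2p+1}\|\beta\|^2.$$
Apply this with $\beta=E(\omega|g)$. Let $I$ denote mutual information. By Pinsker's inequality and the independence of the $\omega_i$,
$$E\|E(\omega|g)\|^2\le2\sum_iI(\omega_i;g)\le2I(\omega;g)\le2\ln K.$$
This proves (7).

From now on, $J$ is the smallest integer with $q\ge C_1\ln K$, for a large constant $C_1$. Since $\Phi_{F_Y}(u)=u(1-u)/2$, (5) gives
$$\Gamma_g(t'Z,Y)=\frac12\int\big(ES^2-E[E(S|g)^2]\big)da.$$
Integrating over $\tau$ and using (7), we obtain
$$\sup_{\tau\in[0,1]^{p-1}}\Gamma_g(t'Z,Y)\ge c_0h^{p+1}/4\ge c(\ln K)^{-1-1/p}.\tag{8}$$

### A.3 Theorem 1 and Corollary 1

Part (ii) is (8) with $p=1$ and $X_o=Z$.

For the corollary, draw $j\ge1$ with probability proportional to $j^{-2}$, and then use that example with $\lceil\exp(2^j)\rceil$ cells. Let $W_a$ be a one-to-one coding in $(0,1]$ of $j$ and the signs, multiplied by an independent uniform sign. Given $g\in\mathcal G_K$, refine it by $j$. Keep only the contribution of the smallest $j$ with $2^j\ge\ln K$. It is at least $cj^{-2}4^{-j}$, as required.

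For (i), let $\|A\|_\rho=\|B\|_\rho=1$. It suffices to find $g$ with at most $\exp(C\varepsilon^{-1/2})$ values and $\Gamma_g(A,B)\le C\varepsilon$.

**Step 1: scale and means.** Let $\sigma(W)$ be the least positive integer with $\sigma^\rho\ge E(|A|^\rho+|B|^\rho\mid W)$, so that $E\sigma^\rho\le C$. On the event $\{\sigma>\varepsilon^{-2/(\rho-2)}\}$, reset $A$ and $B$ to $0$ and $\sigma$ to $1$. Then subtract from $A$ and $B$ functions of $W$ with values in $[0,\varepsilon]$, so that their conditional means lie in $\varepsilon\mathbb Z$.

By (2) with $r=2$, these changes move $\Gamma_g$ by at most $C\varepsilon$. Now $\sigma$ and the two conditional means take at most $\varepsilon^{-C}$ values. We let $g$ record them.

**Step 2: shapes.** Let $F=F_{A|W=w}$ and $\bar u=\min(u,1-u)$. Markov's inequality gives
$$|\Phi_F'(u)|\le C\sigma\bar u^{-1/\rho},\qquad 0\le\Phi_F(u)\le C\sigma\bar u^{1-1/\rho}.$$
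Consider the concave functions on $[0,1]$ that are bounded by $1$ and $1$-Lipschitz. By Bronshtein (1976), they can be covered by $\exp(Cr^{-1/2})$ uniform balls of radius $r$.

Apply this, after rescaling, on each interval where $\bar u\in[2^{-j-1},2^{-j}]$, with $r=c\varepsilon2^{j(1/2-1/\rho)}$. Since $\rho>2$, the logarithms of the covering numbers sum to at most $C\varepsilon^{-1/2}$. Let $g$ also record the balls containing $\Phi_F/\sigma$, and do the same for $B$. For $w$ and $\bar w$ in one cell, we then have
$$|\Phi_{F_{A|\bar w}}(u)-\Phi_{F_{A|w}}(u)|\le\varepsilon\sigma\sqrt{\bar u}.\tag{9}$$

**Step 3: mixtures.** Fix $w$ in a cell, and let $\bar F$ be any mixture of the laws $F_{A|\bar w}$ in that cell. These laws have a common mean $m$. Under the mixture, $\Phi_{\bar F}(u)$ is the maximum of $E[(A-m)U]$ over random $U\in[0,1]$ with $EU=u$.

Conditioning on $W$ bounds $E[(A-m)U]$ by $E[\Phi_{F_{A|W}}(E(U|W))]$. By (9) and Jensen's inequality for the concave function $\Phi_{F_{A|w}}(u)+\varepsilon\sigma\sqrt{\bar u}$,
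$$\Phi_{\bar F}(u)\le\Phi_{F_{A|w}}(u)+\varepsilon\sigma\sqrt{\bar u}.\tag{10}$$

Any cdf $G$ with $\rho$-th absolute moment at most $C\sigma^\rho$ satisfies $\int\min(G,1-G)^{1/2}\le C\sigma$. Using (5) and (10) once in each argument of $L$, we get
$$L(F_{A|g},F_{B|g})\le L(F_{A|W},F_{B|W})+C\varepsilon\sigma^2.$$
Taking expectations concludes the proof. ∎

### A.4 Proposition 1

(i) The sign of $D$ can depend on $W$ only on the $(r-1)\times(s-1)$ rectangles between support points. Since $D$ increases in $a$ and decreases in $b$, the set $\{D>0\}$ there is one of $\binom{r+s-2}{r-1}$ staircases. If $g$ records this staircase, (1) vanishes.

For binary $Y$, only $b\in[0,1)$ contributes. Let $g$ record which of $K$ equal subintervals of $[-1,1]$ contains a point where $a\mapsto D(a,0)$ passes from nonpositive to nonnegative. In each cell, the integrand in (1) is at most one and vanishes outside that subinterval.

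(ii) Let $X_c=1$, $W_a=(W_1,W_2)'$, $X_o=W_1e_1$ and $Y=W_2e_2$, with errors independent of $W$. Here $e_1$ is a uniform sign, and $e_2$ equals $-3/4$ with probability $2/3$ and $3/2$ otherwise. Both have mean zero and mean absolute value one.

Let $v\in(1,2)$. For $a=v$ and $b\in(0,1)$, $D$ equals $1/3$ if $W_1\le v$ and $-1/6$ otherwise. For $a\in(0,1)$ and $b=-3v/4$, $D$ equals $1/2$ if $W_2<v$ and $-1/6$ otherwise. By (1),
$$\Gamma_g(X_o,Y)\ge\frac18\sum_{i=1}^2\int_1^2E\min\{P(W_i\le v|g),P(W_i>v|g)\}dv=\frac18\sum_{i=1}^2E|W_i-\mathrm{med}(W_i|g)|.$$
This is at least $cK^{-1/2}$, because $K$ balls of $\ell_1$ radius $1/(2\sqrt K)$ cover at most half of the square. ∎

### A.5 Theorem 2

The lower bound follows from (6) and (8), with $X_o=Z$.

For the upper bound, let $\mathcal T$ be an $\varepsilon$-net of $\{\|t\|_\infty=1\}$ with at most $C\varepsilon^{1-p}$ points. By (2) and (6), it suffices to obtain $\Gamma_g(t'X_o,Y)\le C\varepsilon$ on $\mathcal T$ with $\exp(C\varepsilon^{-p/(p+1)})$ cells.

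**Step 1: a quadratic bound.** Apply Steps 1 and 2 of Section A.3 to $Y$ alone, with $\rho=4$ and $\sigma=1$. The shift in Step 1 preserves the Lipschitz condition. We obtain $g_1$ with at most $\exp(C\varepsilon^{-1/2})$ values.

Let $g$ refine $g_1$, and fix $w$ in a cell. By (9) and (10), at a cost of $C\varepsilon$ we may use $\Phi_{F_{Y|w}}$ in (5) for both terms of $\Gamma_g$. This function has a $\kappa$-Lipschitz derivative. With $G_W(t,a):=P(t'X_o\le a|W)$, we therefore have
$$\Gamma_g(t'X_o,Y)\le C\varepsilon+\frac\kappa2R_g(t),\qquad R_g(t):=\int_{-p}^pE\big[V(G_W(t,a)\mid g)\big]da.$$
Refinement does not increase $R_g$, so we may now ignore $g_1$.

**Step 2: averaging over directions.** We use Theorem 2.6.9 of van der Vaart and Wellner (1996). It concerns a class of functions bounded by one whose $L^2$ covering numbers, under a probability measure, are at most $Cr^{-v}$ at radius $r\in(0,1)$. The closed convex hull of such a class has log covering numbers at most $C'r^{-2v/(v+2)}$, where $C'$ depends only on $C$ and $v$.

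Let $\pi$ be a probability on $\mathcal T$, and take its product with the uniform law on $[-p,p]$. The function $(t,a)\mapsto1\{t'x\le a\}$ is $\frac12$-Hölder in $x\in[-1,1]^p$ for the resulting $L^2$ norm. So the theorem applies to these functions with $v=2p$.

Each $G_w$ lies in their closed convex hull. Taking $r=c\sqrt\varepsilon$ gives $g$ with at most $\exp(C\varepsilon^{-p/(p+1)})$ values and $\int R_gd\pi\le\varepsilon$. This holds for every $\pi$. By the separating hyperplane theorem, some random choice among finitely many such $g$ has expected $R_g(t)$ at most $2\varepsilon$ for every $t\in\mathcal T$.

**Step 3: removing the randomness.** Split the range of $W$ into at most $C\varepsilon^{-p-2}$ pieces, each a single point or of probability at most $\varepsilon^{p+2}$. For each piece $O$, draw an independent copy $g_O$ of the random grouping. Let $g$ record $O$ and $g_O(W)$.

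Single points contribute nothing to $R_g(t)$. Hence $R_g(t)$ is at most the sum, over the other pieces, of
$$E\Big[1\{W\in O\}\int_{-p}^p\big(G_W-E(G_W|g_O)\big)^2da\Big].$$
Over the draws, this sum has mean at most $2\varepsilon$ and variance at most $C\varepsilon^{p+2}$. By Chebyshev's inequality, it exceeds $3\varepsilon$ for some $t\in\mathcal T$ with probability at most $C\varepsilon<1$. ∎

### A.6 Theorem 3: lower bounds

**Step 1: rounding.** We start from the example of Section A.2. Let $Q\ge2$ be an integer. For $z\in\mathcal Z_0$, let $z^\sharp$ be a nearest point of $\mathcal Z_0$, in sup norm, whose coordinates are fractions with a common denominator at most $Q$. Define $x^\sharp$ in the same way for $x\in[0,1]^p$.

By Dirichlet's theorem, for each $z$ there is $k\in\{1,\dots,Q\}$ with $kz$ within $Q^{-1/p}$ of $\mathbb Z^p$. For a given $k$, this happens on a subset of $\mathcal Z_0$ of volume at most $p2^p/Q$. On that subset, $\|z-z^\sharp\|_\infty\le Q^{-1/p}/k$. Summing over $k$, and arguing similarly for $x$,
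$$\int_{\mathcal Z_0}\|z-z^\sharp\|_\infty dz+\int_{[0,1]^p}\|x-x^\sharp\|_\infty dx\le CQ^{-1-1/p}\ln Q.$$
Take the smallest $Q$ for which the right side is at most $c_1h$, with $c_1$ a small constant. Then $Q^{-2}\ge ch^{2p/(p+1)}/\ln^2(1/h)$. Let $X_o=Z^\sharp$. Its variance matrix is close to $I_p/12$, so Assumption 2 holds.

**Step 2: the fluctuation survives.** Let $y(z):=P(\ell(X_o,z^\sharp)\le0)$ and $S^\sharp(z):=P(\ell(X_o,z^\sharp)\le0|W)-y(z)$. Let
$$\Delta(x,z):=1\{\ell(x,z)\le0\}-1\{\ell(x^\sharp,z^\sharp)\le0\}.$$
Then
$$E(S-S^\sharp)^2=\sum_i\Big(\int\psi_i\Delta\,dx\Big)^2\le h^p\int|\Delta|\,dx.$$
If $\Delta\neq0$, then $|\ell(x,z)|\le2p\|x-x^\sharp\|_\infty$ or $|\ell(x,z)|\le2p\|z-z^\sharp\|_\infty$. Integrate the first event over $a$ first, and the second over $x_p$ first. This gives $\int E(S-S^\sharp)^2dz\le Cc_1h^{p+1}$.

Khintchine's inequality gives $E|S|\ge c(ES^2)^{1/2}$. The first two parts of (7) then yield $\int E|S|dz\ge ch^{(p+1)/2}$. Moreover,
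$$E|S^\sharp|-E|E(S^\sharp|g)|\ge E|S|-E|E(S|g)|-2E|S-S^\sharp|.$$
Integrate over $z$, and bound the last two terms by Cauchy–Schwarz. For $C_1$ large and $c_1$ small, every $g\in\mathcal G_K$ admits a $z$ with
$$E|S^\sharp(z)|-E|E(S^\sharp(z)|g)|\ge ch^{(p+1)/2}.\tag{11}$$

**Step 3: the empty slab.** If $X_o$ and $z^\sharp=(\tau^\sharp,a^\sharp)$ have denominators $k$ and $\bar k$, then $k\bar k\,\ell(X_o,z^\sharp)$ is an integer. So $\ell(X_o,z^\sharp)$ never lies in $(0,Q^{-2})$.

Take $A=t^{\sharp\prime}X_o$ and $B=1\{Y>y(z)\}$ in Lemma 1. Then $D(a,b)=S^\sharp(z)$ for all $a\in[a^\sharp,a^\sharp+Q^{-2})$ and $b\in[0,1)$. By (1) and (11),
$$\Gamma_g(A,B)\ge cQ^{-2}h^{(p+1)/2}\ge c\,q^{-\alpha_p}/(\ln q)^2.$$
With (6), this proves the lower bound in (3) for all $p\ge1$.

**Step 4: one binary outcome.** Let $\iota(x)=(2x_1-1,\dots,2x_p-1,1)'$. Let $X_o^*$ have the marginal law of $X_o$ and be independent of $W$. Define $p+1$ regressors $X_o^+$, equal to $\iota(X_o)$ or $-\iota(X_o^*)$ according to an independent fair coin. Their variance matrix is close to $\mathrm{diag}(1/3,\dots,1/3,1)$. Let the outcome be Bernoulli$(1/2)$ and independent of $W$.

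For $z$ as in (11), choose $t^+$ with $t^{+\prime}\iota(x)=\ell(x,z^\sharp)-Q^{-2}/2$ for all $x$. Then $\|t^+\|_\infty\le C$. For $|a|<Q^{-2}/2$,
$$P(t^{+\prime}X_o^+\le a|W)=\tfrac12\big(y(z)+S^\sharp(z)\big)+\tfrac12\big(1-y(z)\big).$$
Hence $D=S^\sharp(z)/2$ for these $a$ and $b\in[0,1)$. We conclude as in Step 3. Replacing $p$ by $p-1$ gives the lower bound in (4). ∎

### A.7 Theorem 3: upper bounds

By (1), $\Gamma_g(A,Y)=\int_{-1}^1\Gamma_g(A,1\{Y>y\})dy$, so it suffices to treat (3). Let $1/\varepsilon$ be a large integer, $N_0=\varepsilon^{-1/\alpha_p}$ and $h_0=N_0^{-1/p}$. Since $1/p\le\alpha_p\le1+1/p$, we have $h_0/N_0\le\varepsilon\le h_0$.

By (6), it is enough to construct $g$ with at most $\exp\{CN_0\ln^C(1/\varepsilon)\}$ values such that
$$\Gamma_g(t'X_o,1\{Y>y\})\le C\varepsilon\ln(1/\varepsilon)\quad\text{for all }y\text{ and }\|t\|_\infty=1.\tag{12}$$
The proof uses Lemmas 2 and 4 of Section A.8.

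**Step 1: discretization.** We can treat the $2p$ faces of $\{\|t\|_\infty=1\}$ separately and take a common refinement. By symmetry, let $t=(\tau',1)'$. Let $\mathcal Z:=[-1,1]^{p-1}\times[-p,p]$ and
$$D_w(z,y):=P(\ell(X_o,z)\le0|W=w)-P(Y\le y|W=w).$$

Choose a set $\mathcal Y$ of at most $1+1/\varepsilon$ thresholds such that $F_Y(\mathcal Y)$ is an $\varepsilon$-net of the range of $F_Y$. By (2), at a cost of $C\varepsilon$ we may assume that $y\in\mathcal Y$ and $\tau\in\varepsilon\mathbb Z^{p-1}$, and round $t'X_o$ up to $\varepsilon\mathbb Z$. By (1), it remains to bound, in each cell,
$$\varepsilon\sum_{a\in\varepsilon\mathbb Z\cap[-p,p]}\min\{E(D_W^+|g),E(D_W^-|g)\}.\tag{13}$$

**Step 2: partial sign patterns.** Let $\gamma\in[\varepsilon/h_0,1]$ be a power of two, and let $\delta=\varepsilon/\gamma\le h_0$. Call $(\tau,a,y)$ *$\gamma$-flat* for $w$ if $|D_w(\tau,\cdot,y)|\le2\gamma$ on $[a-3p\delta,a+3p\delta]$. In that case,
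$$P(|\ell(X_o,z)|\le2p\delta\mid W=w)\le4\gamma.\tag{14}$$
Flatness for $\gamma$ implies flatness for all larger values of $\gamma$.

Define a partial function $f_w^{\gamma,+}$ on $(\mathcal Z\cap\varepsilon\mathbb Z^p)\times\mathcal Y$ as follows. At $\gamma$-flat points, it equals $1$ if $D_w>\gamma$ and $0$ if $D_w<0$. It is undefined in all other cases. Define $f_w^{\gamma,-}$ in the same way from $-D_w$.

**Step 3: shattered sets are small.** Suppose that the family $(f_w^{\gamma,+})_w$, or the family $(f_w^{\gamma,-})_w$, shatters $(z_j,y_j)_{j\le N}$. This means that every element of $\{0,1\}^N$ occurs as the values of one of its members. We show that
$$N\le CN_0\ln^C(1/\varepsilon).\tag{15}$$
We may assume that $N\ge N_0$. Define
$$v_x:=(1\{\ell(x,z_j)\le0\})_{j\le N},\quad e_y:=(1\{y\le y_j\})_{j\le N},\quad n_\delta(x):=\#\{j:|\ell(x,z_j)|\le2p\delta\}.$$

Take the subspace $\mathcal V$ and the numbers $h,\delta_0,T$ from Lemma 4. With the $y_j$ in decreasing order, each $e_y$ is the indicator of an initial segment. Add to $\mathcal V$ the initial segments whose length is a multiple of four. Then $\dim\mathcal V\le N/2$, and $\mathrm{dist}(e_y,\mathcal V)\le2$ for all $y$.

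Let $\lambda$ be a standard Gaussian vector on $\mathcal V^\perp$. Its coordinates have variances at most one, which sum to at least $N/2$. Hence $E\|\lambda\|_1\ge N/3$.

The vectors $v_x$ form a class of VC dimension at most $p$, so there are at most $CN^p$ distinct vectors $v_x$ and $e_y$. For each such $v$, $\lambda'v$ is centered Gaussian with standard deviation $\mathrm{dist}(v,\mathcal V)$. Therefore $|\lambda'v|\le\Xi\,\mathrm{dist}(v,\mathcal V)$ for all of them, for a random variable $\Xi$ with $E\Xi\le C\sqrt{\ln N}$.

Given $\lambda$, shattering provides $w$ and $\bar w$, with opposite patterns, such that
$$\gamma\|\lambda\|_1\le\sum_j\lambda_j(D_w-D_{\bar w})(z_j,y_j).$$
Now $\sum_j\lambda_jD_w(z_j,y_j)$ is the mean of $\lambda'v_{X_o}-\lambda'e_Y$ given $W=w$. By (14), the mean of $n_\delta(X_o)$ given $W=w$ is at most $4\gamma N$. The same holds for $\bar w$. Apply Lemma 4 and Jensen's inequality, and then average over $\lambda$:
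$$\gamma N\le C(\ln N)^2\Big[1+\sqrt{(1+h/\delta)\gamma N}+\sqrt{NT}\Big].$$

Hence $\gamma N\le C(\ln N)^4[1+h/\delta+\sqrt{NT}]$. Multiplying by $\delta/N$,
$$\varepsilon\le C(\ln N)^4\Big[\frac{\delta+h}N+\delta_0\sqrt{\frac hN}\Big]\le C(\ln N)^5\Big[\frac{h_0}N+N^{-\alpha_p}\Big]\le C(\ln N)^5\,\varepsilon\sqrt{\frac{N_0}N}.$$
This proves (15).

**Step 4: the grouping.** By (15) and Lemma 2, the members of each family in Step 2 extend to at most $\exp\{CN_0\ln^C(1/\varepsilon)\}$ total functions. For each of the $O(\ln(1/\varepsilon))$ families, let $g(w)$ record an extension of $f_w^{\gamma,\pm}$.

Let $g(w)$ also record the set $\{y\in\mathcal Y:D_w(z,y)>0\}$ for each $z$ on a grid of mesh $h_0$ in $\mathcal Z$. There are at most $CN_0$ grid points, and each such set is an initial segment of $\mathcal Y$. So $g$ has the required number of values.

**Step 5: the loss.** Fix $\tau$, $y$ and a cell. Let $\tau_0$ be a nearest direction on the grid of mesh $h_0$. Then
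$$D_w(\tau_0,a-ph_0,y)\le D_w(\tau,a,y)\le D_w(\tau_0,a+ph_0,y).$$
By the second part of $g$, there is an interval of length $Ch_0$, common to the cell, with $D_w\le0$ on its left and $D_w\ge0$ on its right. Only points $a$ in this interval contribute to (13).

Call $a$ *decisive* for $w$ if, for some $\gamma$ as in Step 2, $|D_w|\in(\gamma,2\gamma]$ and the point is $\gamma$-flat. Within a cell, all $w$ for which $a$ is decisive give $D_w$ the same sign.

Indeed, suppose that $D_w>\gamma$ and $D_{\bar w}<-\bar\gamma$ at their respective scales. If $\gamma\ge\bar\gamma$, the point is $\gamma$-flat for both. Then $f_w^{\gamma,+}=1$ and $f_{\bar w}^{\gamma,+}=0$ there, although the two functions have a common extension. If $\gamma<\bar\gamma$, use $f^{\bar\gamma,-}$ instead.

The minimum in (13) is therefore at most $E(|D_W|1\{a\text{ is not decisive}\}\mid g)$. For a given $w$, the remaining points of the interval are of two kinds.

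- Those with $|D_w|\le2\varepsilon/h_0$ contribute at most $Ch_0\cdot\varepsilon/h_0=C\varepsilon$.
- The others have $|D_w|\in(\gamma,2\gamma]$ for some $\gamma$ as in Step 2, and are not $\gamma$-flat. They lie within $3p\delta$ of an endpoint of the interval $\{a:|D_w|\le2\gamma\}$. Since $\delta\ge\varepsilon$, they contribute at most $C\delta\gamma=C\varepsilon$ for each $\gamma$.

Summing over $\gamma$ gives (12). ∎

### A.8 Additional lemmas

The first lemma and its proof are due to Alon et al. (2021). In the other two, a *dyadic cube* is a cube of the standard grid whose side is a power of two, with boundaries assigned arbitrarily.

**Lemma 2.** *Suppose that a family of partial $\{0,1\}$-valued functions on a set of size $n$ shatters no set of size above $v$. Then there are at most $(n+1)^{v\log_2(n+1)}$ total functions such that each member of the family is extended by one of them.*

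**Lemma 3.** *Let $p\ge3$, $M\ge2$ and*
$$h=M^{-1/p},\qquad\delta_0=M^{-2/(p+1)},\qquad T=h(\delta_0/\delta)^2.\tag{16}$$
*Let $\delta_0\le\delta\le s\le h$, with $s$ a power of two. Let $\mathcal X\subset[-1,1]^p$ and $\mathcal H\subset\mathcal Z$ each have at most $M$ points, and at most one in any dyadic cube of side $s$. Let $I(r)$ count the pairs in $\mathcal X\times\mathcal H$ with $|\ell(x,z)|\le r$. Then, for a constant $C_*$ depending only on $p$,*
$$I(2ps)\le C_*\big[(h/\delta)I(\delta)+M^2T\ln M\big].$$

**Lemma 4.** *Let $p\ge3$, $0<\delta\le1$ and $z_1,\dots,z_N\in\mathcal Z$, with $N$ large enough in terms of $p$. Let $m=\lceil2^{p+3}\ln N\rceil$ and $M=\lfloor N/m\rfloor$, and define $h,\delta_0,T$ by (16). Let $v_x$ and $n_\delta(x)$ be as in Section A.7. There is a subspace $\mathcal V\subset\mathbb R^N$ of dimension at most $N/4$ such that, for all $x\in[-1,1]^p$,*
$$\mathrm{dist}(v_x,\mathcal V)^2\le C(\ln N)^3\big[(1+h/\delta)n_\delta(x)+NT\big].$$

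#### Proof of Lemma 2

Let $s(\mathcal F)$ count the sets shattered by a family $\mathcal F$, so that initially $s(\mathcal F)\le(n+1)^v$. Let $\mathcal F_0$ and $\mathcal F_1$ be the subfamilies equal to $0$ and $1$ at a given point. Then $s(\mathcal F)\ge s(\mathcal F_0)+s(\mathcal F_1)$, since that point can be added to any set shattered by both.

To extend $f$, scan the points in a fixed order. At each one, output the $b$ with the larger $s(\mathcal F_b)$, breaking ties by a fixed rule. Make an exception if $f$ equals $1-b$ there: output $1-b$, and replace $\mathcal F$ by $\mathcal F_{1-b}$.

Each exception at least halves $s(\mathcal F)$, which stays at least one. So there are at most $v\log_2(n+1)$ exceptions, and their positions determine the output. ∎

#### Proof of Lemma 3

**Step 1: one frequency band.** Let $\varphi$ be smooth with compact support, and let $R>0$ be a power of two. Let $\varphi_R$ have Fourier transform $\hat\varphi(\lambda)1\{R\le|\lambda|<2R\}$. Write
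$$\beta_R=\|\hat\varphi_R\|_\infty,\qquad \Sigma_R=\sum_{\mathcal X\times\mathcal H}\varphi_R(\ell(x,z)),\qquad \mu_R=\max\{1,(sR)^{-p}\}.$$
A dyadic cube of side $1/R$ contains at most $\mu_R$ points of either set. We claim that
$$|\Sigma_R|\le CR\beta_RM^2,\qquad\text{and}\qquad|\Sigma_R|\le CR^{(p+1)/2}\beta_RM\mu_R\ \text{ if }R\ge1.\tag{17}$$

The first bound is immediate. For the second, let $U(z)=\sum_{x\in\mathcal X}\varphi_R(\ell(x,z))$. Any partial derivative $U^{(j)}$ of order $j$ has the form $\sum_xc_x\varphi_R^{(j)}(\ell(x,z))$, with $|c_x|\le1$. Use Plancherel's identity in $a$, and substitute $\xi=\lambda t$:
$$\int_{\mathcal Z}|U^{(j)}|^2dz\le CR^{2j+1-p}\beta_R^2\int_{\|\xi\|_\infty\le2R}\Big|\sum_xc_xe^{i\xi'x}\Big|^2d\xi.$$
Inserting the weight $e^{-\|\xi\|^2/(2R^2)}$ bounds the last integral by
$$CR^p\sum_{x,\bar x\in\mathcal X}e^{-R^2\|x-\bar x\|^2/2}\le CR^pM\mu_R.$$

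Now apply Sobolev's inequality on each dyadic cube of side $1/R$. Summing over all partial derivatives of order $j\le p$,
$$\sum_{z\in\mathcal H}|U(z)|^2\le C\mu_R\sum R^{p-2j}\int_{\mathcal Z}|U^{(j)}|^2dz\le CR^{p+1}\beta_R^2M\mu_R^2.$$
Cauchy–Schwarz gives (17).

**Step 2: a kernel with vanishing moments.** Let $k$ be the largest even integer in $[0,p]$ with $(s/\delta)^{k+1}\le h/\delta$. It exists because $s\le h$.

Fix an even, smooth, compactly supported $\theta\ge0$ with $\theta\ge1$ on $[-2p,2p]$. Fix even smooth functions $\zeta_j$, supported in $[-1,1]$, with $\int v^i\zeta_j(v)dv=1\{i=j\}$ for all even $i,j\le p$. Let
$$\varphi(u):=\theta(u/s)-\sum_{j\le k,\ j\text{ even}}(s/\delta)^{j+1}\Big(\int v^j\theta(v)dv\Big)\zeta_j(u/\delta).$$
The subtracted term is bounded by $Ch/\delta$ and vanishes outside $[-\delta,\delta]$. Hence
$$I(2ps)\le C(h/\delta)I(\delta)+\sum_R|\Sigma_R|.$$

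The moments of $\varphi$ vanish up to order $k+1$, and $\int|u|^{k+2}|\varphi|\le Cs^{k+3}$. This and the smoothness of $\theta$ and the $\zeta_j$ give, respectively,
$$\beta_R\le Cs(sR)^{k+2},\qquad\beta_R\le Ch(1+\delta R)^{-p}.\tag{18}$$

**Step 3: high frequencies.** For $R\ge1/s$, we have $\mu_R=1$. The second bounds in (17) and (18) give
$$\sum_{R\ge1/s}|\Sigma_R|\le ChM\delta^{-(p+1)/2}=CM^2h(\delta_0/\delta)^{(p+1)/2}\le CM^2T,$$
since $p\ge3$ and $\delta\ge\delta_0$.

**Step 4: low frequencies.** Let $R_*=(h/s)^{2p/(p+1)}\ge1$ and $b=\min\{k+3,(p+1)/2\}$. For $R<1/s$, (17) and the first bound in (18) give
$$|\Sigma_R|\le CM^2(sR)^{k+3}\min\{1,(R_*/R)^{(p+1)/2}\}\le CM^2\big(s\min(R,R_*)\big)^b.$$
These terms sum to at most $CM^2(sR_*)^b\ln M$. It remains to check that $(sR_*)^b\le T$.

If $b=(p+1)/2$, then $(sR_*)^b=s(\delta_0/s)^{(p+1)/2}\le T$.

Otherwise $b=k+3$ and $k+2\le p$, so the maximality of $k$ gives $(\delta/s)^{k+3}<\delta/h$. Since $sR_*\le h^2/s$ and $h^2\le\delta_0\le\delta$,
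$$(sR_*)^b\le(h^2/\delta)^{k+3}\,\delta/h\le(h^2/\delta)^3\,\delta/h=h(h^2/\delta)^2\le T.\qquad∎$$

#### Proof of Lemma 4

**Case 1: $\delta\le\delta_0$.** We use the packing theorem of Haussler (1995). A subset of $\{0,1\}^N$ with VC dimension at most $p$ and pairwise Hamming distances at least $r\in[1,N]$ has at most $C(N/r)^p$ elements.

Let $r$ be a large multiple of $N^{1-1/p}$. Let $\mathcal V$ be spanned by a maximal $r$-separated set of vectors $v_x$. Then $\dim\mathcal V\le N/4$ and $\mathrm{dist}(v_x,\mathcal V)^2\le r\le CNT$.

**Case 2: $\delta>\delta_0$.** Consider the scales $s=1,\frac12,\dots,s_*$, where $s_*\in[\delta,2\delta)$. There are at most $2\ln N$ of them. Define $u_s(x)$ like $v_x$, with $x$ and each $z_j$ replaced by the center of its dyadic cube of side $s$. This moves $\ell$ by at most $ps$, so $\|v_x-u_{s_*}(x)\|^2\le n_\delta(x)$.

Write $u_{s_*}=\sum_s\Delta_s$, with $\Delta_1=u_1$ and $\Delta_s=u_s-u_{2s}$ for $s<1$. The $j$-th coordinate of $\Delta_s(x)$ lies in $[-1,1]$ and depends only on the cubes of side $s$ containing $x$ and $z_j$. For $s<1$, it vanishes unless $|\ell(x,z_j)|\le2ps$.

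We add at most $2^pN/m$ vectors to $\mathcal V$ at each scale, so that $\dim\mathcal V\le N/4$. If $s>h$, then $\Delta_s$ takes at most $2^pM$ values, and we add them all.

Now let $s\le h$. Call $j$ *light* if the cube of $z_j$ contains at most $m$ of the points $z_1,\dots,z_N$, counted with multiplicity. At most $N/m$ cubes contain more. For each of these, add to $\mathcal V$ the indicator of its set of indices.

The light indices can be split into at most $3m$ groups, each with at most $M$ elements and at most one per cube. Call $x$ *bad* if
$$\#\{j\text{ light}:|\ell(x,z_j)|\le2ps\}>C_*\big[(h/\delta)n_\delta(x)+3mMT\ln M\big].\tag{19}$$

Fewer than $M$ cubes of side $s$ contain a bad point. Otherwise, let $\mathcal X$ consist of bad points from $M$ distinct cubes. Summing Lemma 3 over the groups would contradict the sum of (19) over $\mathcal X$. Add to $\mathcal V$ the values of $\Delta_s$ on the cubes containing a bad point.

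If $x$ is bad, then $\Delta_s(x)\in\mathcal V$. If not, the part of $\Delta_s(x)$ on the non-light indices lies in $\mathcal V$. So $\mathrm{dist}(\Delta_s(x),\mathcal V)^2$ is at most the right side of (19). Since $mM\le N$, the triangle inequality over the scales gives the result. ∎
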